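# ON EXPLICIT MULTIPLIERS IN SEQUENTIAL OPTIMALITY CONDITIONS FOR CONVEX VECTOR OPTIMIZATION PROBLEMS WITH POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Lee characterized the efficient solutions of a convex vector optimization problem, with no constraint qualification, by the existence of a sequence of approximate multipliers. We determine the form, size and accuracy of such a sequence for cone-convex polynomial data of degree at most $d$, where $d\ge2$. The cones are assumed to be finite-dimensional and pointed and to satisfy a Hölder condition of order $d$ on their faces, as polyhedral, second-order and semidefinite cones do. The $n$-th multiplier can then be taken to be $n^{d^k-1}\xi_1+\dots+n^{d-1}\xi_k+\xi_{k+1}+e/n$, where $k$ is less than the length $\ell$ of a longest chain of faces of the product cone. All errors are $O(1/n)$ on each finite-dimensional subspace of the decision space $X$, which may be any Banach space. For nice cones one has $k\le\min\{\dim X,\ell-1\}$, and for even $d$ the resulting growth is optimal. The $\epsilon$-subdifferential form of the condition extends, with a larger bound on $k$, to nonsmooth data having a polynomial lift. Examples show that polynomial growth fails for general convex data, for general cones, and for errors measured on a whole infinite-dimensional space.

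*2020 Mathematics Subject Classification.* 90C29, 90C46, 90C25.

*Key words and phrases.* Convex vector optimization, efficient solution, sequential optimality condition, convex polynomial, facial reduction.

## 1. Introduction

To test a point $a$ for efficiency one usually adds the constraint $f(x)\le f(a)$ and minimizes a weighted sum of the objectives. At an efficient point this scalar problem is never strictly feasible, and it may have no Lagrange multiplier. Sequential conditions replace the missing multiplier by a sequence of approximate ones. It is then natural to ask how the sequence can be written down, and how large its terms must be for a given accuracy.

Sequential multiplier rules for scalar convex programs are due to Thibault ([15]) and to Jeyakumar, Lee and Dinh ([9]). Lee and Lee ([10, Theorems 3.1 and 3.2]) characterized efficient solutions in reflexive spaces in two ways, by $\epsilon$-subgradients at $a$ and by subgradients at points near $a$. Boţ, Csetnek and Wanka ([4]) and Boţ, Grad and Wanka ([5]) obtained more general rules by a perturbation method. These are existence theorems, with no formula or growth bound for the multipliers.

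A second line of work treats degeneracy by finitely many reduction steps ([1], [3]). For linear conic problems, reducing directions have been used to describe weak infeasibility and to construct almost optimal solutions ([11], [13]). They also yield the error bounds of Sturm ([14]) and Lourenço ([12]). For scalar convex polynomial inequalities of degree at most $d$ on $\mathbb R^q$, Borwein, Li and Yao ([2]) asked whether an error bound holds with exponent $d^{-q}$, and the preprint [16] proves that it does. By duality, such error bounds control the size of approximate multipliers in the $\epsilon$-subdifferential condition, for finite-dimensional problems that are either linear conic or have scalar polynomial inequalities. We do not claim those size estimates as new.

Our purpose is to sharpen both theorems of [10] for polynomial maps that are convex with respect to general cones, including the semidefinite order. We assume that the data have degree at most $d$ and that the cones are finite-dimensional, pointed and of order $d$ (Definition 2.1). We prove that the multipliers can be given by

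$$
(\mu_n,\lambda_n)=\sum_{j=1}^{k+1}n^{\,d^{k+1-j}-1}\,\xi_j+\frac1n\,e \tag{1.1}
$$

with fixed vectors $\xi_1,\dots,\xi_{k+1},e$. The number $k$ is bounded in terms of the cones alone. The decision space need not be reflexive, and one sequence gives errors $O(1/n)$ on each of its finite-dimensional subspaces, with a constant depending on the subspace. This rate also holds for the condition at nearby points, where the Brøndsted–Rockafellar argument of [10] would give only $O(n^{-1/2})$. For even $d$ the growth is optimal for every nice pair of cones of this class. To our knowledge these statements are new. The class of data is smaller than in [10], and we show that some restriction of this kind is unavoidable.

Section 2 contains the definitions and the construction of the vectors $\xi_j$. Section 3 proves the optimality conditions, their versions for nonsmooth data and for reflexive spaces, and the lower bound. Section 4 derives an extension of Isermann's theorem ([8]). Section 5 gives examples that test the hypotheses.

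## 2. Preliminaries

Throughout, $X$ is a real Banach space and $Y,Z$ are Euclidean spaces. The cones $K\subset Y$ and $T\subset Z$ are closed, convex and pointed, and $K\ne\{0\}$. They may have empty interior, so affine equality constraints are allowed. Put $E=Y\times Z$ and $P=K\times T$.

The dual cone of $Q$ is $Q^+$, and $K^{+i}$ is the set of functionals that are positive on $K\setminus\{0\}$. The closed unit ball of any space is denoted by $B$. For $v\in X^*$ and a subspace $M\subset X$, let $\|v\|_M=\sup_{M\cap B}v$. The letter $d$ denotes an integer with $d\ge2$.

**Definition 2.1.** Let $P$ be a pointed closed convex cone in a Euclidean space.

(1) The *length* $\ell(P)$ is the largest number of strict inclusions in a chain of nonempty faces of $P$.

(2) $P$ is *nice* if, for every face $Q$, each $\eta\in Q^+$ agrees on $Q$ with an element of $P^+$.

(3) $P$ has *order $d$* if, for every face $Q$ and every $\eta\in Q^+$, there is $\kappa>0$ such that
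$$\eta(y)\ge\kappa\operatorname{dist}(y,Q\cap\ker\eta)^d\qquad(y\in Q\cap B).$$

The faces of a product of cones are the products of faces. Hence length is additive under products, and (2) and (3) pass to products. We write $\ell=\ell(K\times T)$.

**Proposition 2.1.** (cf. [12], [14]) *Pointed polyhedral cones and symmetric cones are nice and have order $d$ for every $d\ge2$. The length of a symmetric cone is its rank. Thus it is $m$ for $\mathbb R^m_+$ and for the $m\times m$ positive semidefinite cone, and it is $2$ for a second-order cone.*

*Proof.* For polyhedral cones use Farkas' lemma and Hoffman's error bound.

For symmetric cones we use standard facts on Euclidean Jordan algebras with the trace inner product ([7]). The faces are the symmetric cones of the Peirce subalgebras belonging to idempotents, which gives the length. The orthogonal projection onto the span of a face maps the cone onto that face, which gives niceness.

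In (3) we may therefore work in the span of $Q$ and regard $\eta$ as an element of $Q$. Let $c$ be the spectral idempotent of $\eta$ for the eigenvalue $0$. Write $y\in Q\cap B$ in its Peirce decomposition $y=y_1+y_{1/2}+y_0$ with respect to $c$. Then $y_1\in Q\cap\ker\eta$ and $\|y_0\|\le\operatorname{tr}y_0\le C\eta(y)$. For $s>0$ the element $s^2y_1+sy_{1/2}+y_0$ lies in $Q$, so its norm is at most its trace. Hence $s\|y_{1/2}\|\le s^2\operatorname{tr}y_1+\operatorname{tr}y_0$. Optimizing in $s$ gives $\|y-y_1\|\le C'\eta(y)^{1/2}$. This is (3) for $d=2$, which implies (3) for larger $d$. □

A map $h$ is *$Q$-convex* if $sh(x)+(1-s)h(x')-h(sx+(1-s)x')\in Q$ for all $x,x'$ and $s\in[0,1]$. We consider the problem

$$\textbf{(ACVP)}\qquad\text{Minimize } f(x)\quad\text{subject to } g(x)\in-T,$$

where $f:X\to Y$ is continuous and $K$-convex, and $g:X\to Z$ is continuous and $T$-convex. Let $S$ be the feasible set. A point $a\in S$ is *efficient*, written $a\in Eff(\mathbf{ACVP})$, if $[f(S)-f(a)]\cap(-K)=\{0\}$.

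Fix $a\in S$ and $\theta\in K^{+i}$, and put
$$F(x)=\big(f(a+x)-f(a),\,g(a+x)\big),\qquad\Omega=\{x: F(x)\in-P\}.$$

Let $u\in\partial(\theta f)(a)$ and $\pi_n=(\mu_n,\lambda_n)\in P^+$. For a subspace $M$ we measure the errors in the two conditions of [10] by
$$
\begin{aligned}
\alpha_n(M)&=\|u+v_n+w_n\|_M+\delta_n+\epsilon_n+|(\lambda_ng)(a)|,\\
\beta_n(M)&=\|u+s_n\|_M+\|x_n-a\|+|(\lambda_ng+\mu_nf)(x_n)-(\mu_nf)(a)|.
\end{aligned}
$$
The first depends on a choice of $\delta_n,\epsilon_n\ge0$, $v_n\in\partial_{\delta_n}(\lambda_ng)(a)$ and $w_n\in\partial_{\epsilon_n}(\mu_nf)(a)$. The second depends on a choice of $x_n\in a+M$ and $s_n\in\partial(\lambda_ng+\mu_nf)(x_n)$. Here
$$\partial_\epsilon h(a)=\{v\in X^*:h(x)-h(a)\ge v(x-a)-\epsilon\ \text{ for all }x\in X\}$$
and $\partial=\partial_0$. A statement such as $\alpha_n(M)=O(1/n)$ means that the choices can be made so that it holds.

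The first lemma collects standard consequences of convexity.

**Lemma 2.1.** (a) *For every choice, $u+\pi_nF\ge-\alpha_n(M)$ on $M\cap B$. If $\dim M<\infty$, some choice gives $\alpha_n(M)=-\min_{M\cap B}(u+\pi_nF)$.*

(b) *If $\beta_n(M)\le1$, some choice with $v_n+w_n=s_n$ gives $\alpha_n(M)\le(1+\|u\|)\beta_n(M)$.*

(c) *If $\alpha_n(M)\to0$ for every finite-dimensional $M$, then $a$ is efficient.*

(d) *If $a$ is efficient, some $u\in\partial(\theta f)(a)$ vanishes on $\Omega$.*

*Proof.* The definition of $\partial_\epsilon$ gives, for all $x\in X$,
$$u(x)+\pi_nF(x)\ge(u+v_n+w_n)(x)-\delta_n-\epsilon_n-|(\lambda_ng)(a)|. \tag{2.1}$$
This proves the first part of (a).

Let $z\in X$, $v_n\in\partial(\lambda_ng)(a+z)$ and $w_n\in\partial(\mu_nf)(a+z)$. These are admissible choices with
$$\delta_n=\lambda_n\big(g(a)-g(a+z)\big)+v_n(z),\qquad\epsilon_n=\mu_n\big(f(a)-f(a+z)\big)+w_n(z),$$
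and then
$$\delta_n+\epsilon_n+|(\lambda_ng)(a)|=(v_n+w_n)(z)-\pi_nF(z). \tag{2.2}$$
If $z$ minimizes $u+\pi_nF$ on $M\cap B$, the sum rule lets us choose $v_n,w_n$ with $(u+v_n+w_n)(z)=-\|u+v_n+w_n\|_M$. Then (2.2) completes (a). For (b), take $z=x_n-a$, split $s_n$ by the sum rule, and use $|s_n(z)|\le(1+\|u\|)\|z\|$ in (2.2).

In (c), part (a) gives $u\ge0$ on $\Omega\cap B$, and hence on the convex set $\Omega$, which contains $0$. For $x\in\Omega$ we get $\theta(f(a+x)-f(a))\ge0$, so $f(a+x)=f(a)$.

In (d), the function $\theta f$ is constant on $a+\Omega$, so some $u\in\partial(\theta f)(a)$ is nonnegative on $\Omega$. The subgradient inequality gives $u\le0$ on $\Omega$. □

The exponent in the next lemma is known ([16]). We include a short proof.

**Lemma 2.2.** *Let $h$ be a convex polynomial of degree at most $d$ on a Euclidean space, with $h\ge h(0)=0$. Then $\Lambda=h^{-1}(0)$ is a subspace, and $h\ge\kappa\operatorname{dist}(\cdot,\Lambda)^d$ on $B$ for some $\kappa>0$.*

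*Proof.* The set $\Lambda$ is convex and contains $0$, and a polynomial that vanishes on a segment vanishes on its line. So $\Lambda$ is a subspace. For $v\in\Lambda$ and $0<s<1$, convexity gives $h(x+v)\le(1-s)h(x/(1-s))$. Letting $s\to0$, and then using $-v$, we obtain $h(x+v)=h(x)$.

By compactness, $h(w)\ge\kappa_0>0$ for all unit vectors $w\perp\Lambda$. The polynomial $p(s)=h(sw)$ is nonnegative and nondecreasing for $s\ge0$. For $0<\rho\le1$, Lagrange interpolation at the nodes $i\rho/d$, $0\le i\le d$, gives
$$\kappa_0\le p(1)\le(d+1)(d/\rho)^dp(\rho).$$
This is the required estimate. □

The following lemma will be applied once to the cone and once to the data. It produces the exponents in (1.1).

**Lemma 2.3.** *Let $C_0\supset\dots\supset C_k$ be closed convex cones in a Euclidean space, and let $h_1,\dots,h_{k+1}$ be Lipschitz on $B$. Suppose that, for some $\kappa>0$,*
$$h_j\ge\kappa\operatorname{dist}(\cdot,C_j)^d\ \text{ on }C_{j-1}\cap B\quad(1\le j\le k),\qquad h_{k+1}\ge0\ \text{ on }C_k\cap B.$$
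*Then there are $c,C>0$ such that, for all $n\ge1$ and $x\in C_0\cap B$,*
$$\sum_{j=1}^{k+1}n^{d^{k+1-j}}h_j(x)\ge c\,\big(n\operatorname{dist}(x,C_k)\big)^d-C.$$

*Proof.* Put $\rho_j=\operatorname{dist}(x,C_j)\le1$, so that $\rho_0=0$. The projection $x'$ of $x$ onto $C_{j-1}$ lies in $B$. For $j\le k$, the inequality $\rho_j\le\rho_{j-1}+\operatorname{dist}(x',C_j)$ yields $\operatorname{dist}(x',C_j)^d\ge2^{1-d}\rho_j^d-\rho_{j-1}$. Comparing $h_j(x)$ with $h_j(x')$, we find constants $c_0,c_1>0$ with
$$h_j(x)\ge c_0\rho_j^d-c_1\rho_{j-1}\quad(j\le k),\qquad h_{k+1}(x)\ge-c_1\rho_k.$$
With $\sigma_j=n^{d^{k-j}}\rho_j$, the weighted sum is therefore at least $\sum_{j=1}^k(c_0\sigma_j^d-c_1\sigma_j)$. Since $d\ge2$, each term is at least $\frac12c_0\sigma_j^d-c_2$ for a constant $c_2$. Finally, $\sigma_k=n\rho_k$. □

In the next two lemmas $F$, $P$ and $u$ need not come from (ACVP). We call $(F,P,u)$ a *polynomial system* if $P$ is a pointed closed convex cone in a Euclidean space $E$, the map $F:X\to E$ is a continuous $P$-convex polynomial with $F(0)\in-P$, and $u\in X^*$ vanishes on $\Omega=F^{-1}(-P)$.

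The construction below is a form of the facial reduction of Borwein and Wolkowicz ([3]). Each step is corrected by a linear term, so that the affine equations produced by the reduction cost no further steps.

**Lemma 2.4.** *For every polynomial system there are $k\le\ell(P)$ and $\xi_1,\dots,\xi_{k+1}\in E^*$ such that the sets*
$$Q_0=P,\quad Q_j=Q_{j-1}\cap\ker\xi_j,\qquad\Lambda_0=X,\quad\Lambda_j=\{x\in\Lambda_{j-1}:\xi_jF(x)=0\}$$
*are faces and linear subspaces, respectively, for $j\le k$, and the following hold.*

(R1) *For $1\le j\le k$, $\xi_j\ge0$ on $Q_{j-1}$, and $\xi_jF$ is convex and nonnegative on $\Lambda_{j-1}$.*

(R2) *$\xi_{k+1}=0$ on $Q_k$, and $u+\xi_{k+1}F=0$ on $\Lambda_k$.*

*Moreover, $k\le\ell(P)-1$ if $P\ne\{0\}$ and $u$ vanishes on $\ker F'(0)$, and $k\le\dim X$ if $P$ is nice.*

*Proof.* Suppose that $\xi_1,\dots,\xi_j$ have been chosen and that

(H$_j$) $Q_j$ is a face of $P$, $\Lambda_j$ is a subspace containing $\Omega$, $F$ is $Q_j$-convex on $\Lambda_j$, and $F(\Omega)\subset-Q_j$.

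This holds for $j=0$. Put $A=F'(0)$ and $E_j=\operatorname{span}Q_j$. For $x\in\Lambda_j$,
$$R(x):=F(x)-F(0)-Ax=\lim_{s\downarrow0}\frac{sF(x)+(1-s)F(0)-F(sx)}s\in Q_j.$$
Since $F(0)\in-Q_j$, the set
$$V_j=\{x\in\Lambda_j:Ax\in E_j\}=\{x\in\Lambda_j:F(x)\in E_j\}$$
is a subspace containing $\Omega$. It is the kernel of the linear map $\Lambda_j\to E/E_j$ induced by $A$. Consequently:

$(*)$ If a linear functional $v$ vanishes on $V_j$, there is $\zeta\in E_j^\perp$ with $v+\zeta A=v+\zeta F=0$ on $\Lambda_j$.

If $u=0$ on $V_j$, we stop. We put $k=j$ and obtain $\xi_{k+1}$ from $(*)$ with $v=u$. This gives (R2).

Suppose that $u$ does not vanish identically on $V_j$. Then no $x\in V_j$ has $-F(x)\in\operatorname{ri}Q_j$, since otherwise $\Omega$ would contain a neighborhood of $x$ in $V_j$. So the convex set $F(V_j)+Q_j\subset E_j$ misses $-\operatorname{ri}Q_j$. Separation in $E_j$ shows that the convex cone
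$$D_j=\{\eta\in Q_j^+:\eta F\ge0\text{ on }V_j\}$$
contains a functional that is not identically zero on $Q_j$.

Choose $\eta\in\operatorname{ri}D_j$. For $\eta'\in D_j$ we have $\eta-s\eta'\in D_j$ for small $s>0$. Therefore
$$\text{every element of }D_j\text{ vanishes on }Q_j\cap\ker\eta. \tag{2.3}$$
In particular $Q_j\cap\ker\eta\ne Q_j$.

Since $F(0)\in-Q_j$, we have $\eta F(0)=0$. Thus $0$ minimizes $\eta F$ on $V_j$, and $\eta A=0$ on $V_j$. Apply $(*)$ to $v=\eta A$ and put $\xi_{j+1}=\eta+\zeta$. This functional equals $\eta$ on $E_j$, and $\xi_{j+1}F=\eta R\ge0$ on $\Lambda_j$. By (H$_j$) this function is convex on $\Lambda_j$, so (R1) holds for $j+1$.

We check (H$_{j+1}$). The cone $Q_{j+1}$ is a proper face of $Q_j$. The set $\Lambda_{j+1}$ is a subspace, by the first argument in the proof of Lemma 2.2. On $\Omega$ the function $\xi_{j+1}F$ is both nonnegative and nonpositive, so $\Omega\subset\Lambda_{j+1}$ and $F(\Omega)\subset-Q_{j+1}$. For $x,x'\in\Lambda_{j+1}$ and $s\in[0,1]$, the vector $sF(x)+(1-s)F(x')-F(sx+(1-s)x')$ lies in $Q_j$ and is annihilated by $\xi_{j+1}$. This proves (H$_{j+1}$). As the faces decrease strictly, the process stops with $k\le\ell(P)$.

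Now let $u$ vanish on $\ker A$, and consider a stage $j$ at which we did not stop. If $\dim E_j\le1$, then $\eta$ is injective on $E_j$, so $A=0$ on $V_j$ and hence $u=0$ on $V_j$. This is a contradiction. Thus, if $k\ge1$, the face $Q_{k-1}$ has dimension at least $2$. The chain $Q_0\supsetneq\dots\supsetneq Q_{k-1}$ can then be continued by an extreme ray and by $\{0\}$, so $k+1\le\ell(P)$. For $k=0$ this inequality holds whenever $P\ne\{0\}$.

Finally, let $P$ be nice, and suppose that $V_{j+1}=V_j$ for some $j<k$. Then we do not stop at stage $j+1$, so some $\eta'\in D_{j+1}$ is not identically zero on $Q_{j+1}$. Take $\eta''\in P^+$ equal to $\eta'$ on $E_{j+1}$. Since $F(V_j)=F(V_{j+1})\subset E_{j+1}$, we have $\eta''\in D_j$, which contradicts (2.3). Hence $V_0\supsetneq\dots\supsetneq V_k$, and $k\le\dim X$. □

**Lemma 2.5.** *Let $(F,P,u)$ be a polynomial system, where $F$ has degree at most $d$ and $P$ has order $d$. Take $\xi_1,\dots,\xi_{k+1}$ from Lemma 2.4. There is $e\in E^*$ such that the right side $\pi_n$ of (1.1) lies in $P^+$ for all $n\ge1$, and $L_n=u+\pi_nF$ has the following property. For every finite-dimensional subspace $M$ there are $z_n\in M$ with*
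$$\|z_n\|+|L_n(z_n)|+\|L_n'(z_n)\|_M=O(1/n). \tag{2.4}$$
*If $P$ is polyhedral, then, after multiplying $\xi_1,\dots,\xi_k$ by positive constants, one can have $e=0$, $L_n(0)=0$, and $\|L_n'(z_n)\|_M=0$ for all large $n$.*

*Proof.* Apply Lemma 2.3 in $E$ with $C_j=Q_j$ and $h_j=\xi_j$. By homogeneity,
$$\sum_{j=1}^{k+1}n^{d^{k+1-j}}\xi_j(y)\ge-C\|y\|\qquad(y\in P).$$
Since $P$ is pointed, some $e\in E^*$ satisfies $e(y)\ge C\|y\|$ on $P$. Then $\pi_n\in P^+$.

If $P$ is polyhedral, consider its finitely many generators $y$. For each of them, either all the numbers $\xi_j(y)$ vanish or the first nonzero one is positive. Replacing $\xi_j$ by $N^{k+1-j}\xi_j$ with $N$ large preserves (R1) and (R2), and gives $\pi_n\in P^+$ for all $n\ge1$ with $e=0$. In both cases $L_n$ is convex, and $\pi_n$ does not depend on $M$.

Now fix $M$. Since all norms on $M$ are equivalent, we may give it a Euclidean norm. Put $h_j=\xi_jF$ for $j\le k$ and $h_{k+1}=u+\xi_{k+1}F$, so that
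$$nL_n=eF+\sum_{j=1}^{k+1}n^{d^{k+1-j}}h_j.$$
By Lemma 2.2, applied on each $\Lambda_{j-1}\cap M$, the hypotheses of Lemma 2.3 hold with $C_j=\Lambda_j\cap M$. All the $h_j$ vanish on $\Lambda:=\Lambda_k\cap M$. Hence there are $c,C>0$ with
$$nL_n(x)\ge c\,\big(n\operatorname{dist}(x,\Lambda)\big)^d-C\ \text{ on }M\cap B,\qquad nL_n=eF\le C\ \text{ on }\Lambda\cap B. \tag{2.5}$$

Let $U$ be the orthogonal complement of $\Lambda$ in $M$. Choose $\gamma>0$ with $c\gamma^d>2C$, and let $n\ge2\gamma$. Take $v\in\Lambda$ with $\|v\|\le\frac12$. By (2.5), $L_n(v+z)>L_n(v)$ whenever $z\in U$ and $\|z\|=\gamma/n$. By convexity,
$$m_n(v)=\min_{z\in U}L_n(v+z)$$
is attained at a point with $\|z\|\le\gamma/n$, and (2.5) gives $|m_n(v)|\le C/n$. The function $m_n$ is convex on this ball of $\Lambda$. So it has a subgradient $q_n\in\Lambda$ at $0$, and $\|q_n\|\le4C/n$.

Let $z_n$ be such a minimizer for $v=0$. Then
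$$L_n(v+z)\ge L_n(z_n)+\langle q_n,v\rangle\qquad(v\in\Lambda,\ \|v\|\le\tfrac12,\ z\in U).$$
Thus $q_n$ is the gradient of $L_n|_M$ at $z_n$, and (2.4) follows.

If $e=0$, then $L_n$ vanishes on $\Lambda$, and in particular at $0$. The gradient inequality gives $0\ge L_n(z_n)+\langle q_n,v\rangle$ for every $v\in\Lambda$, which forces $q_n=0$. □

## 3. Optimality conditions

We can now state the main result. When $X$ is finite-dimensional one takes $M=X$. Conditions (ii) and (iii) are then those of [10, Theorems 3.1 and 3.2], with explicit multipliers and a rate of convergence.

**Theorem 3.1.** *Let $f$ and $g$ be polynomial maps of degree at most $d$, and let $K\times T$ have order $d$. Let $\theta\in K^{+i}$, $a\in S$ and $u=(\theta f)'(a)$. The following are equivalent.*

(i) $a\in Eff(\mathbf{ACVP})$.

(ii) *There is a sequence $(\mu_n,\lambda_n)\in K^+\times T^+$ of the form (1.1), with $k\le\ell-1$, such that $\alpha_n(M)=O(1/n)$ for every finite-dimensional subspace $M\subset X$.*

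(iii) *There is such a sequence with $\beta_n(M)=O(1/n)$ for every finite-dimensional subspace $M\subset X$.*

*When these conditions hold, one sequence serves in both (ii) and (iii). If $K\times T$ is nice, one can also require $k\le\dim X$. If $K$ and $T$ are polyhedral, one can require $e=0$, $(\lambda_ng)(a)=0$ and, for each $M$ and all large $n$,*
$$\|u+v_n+w_n\|_M=\|u+s_n\|_M=0.$$

*Proof.* Assume (i). By Lemma 2.1(d), $(F,P,u)$ is a polynomial system. Since $u=(\theta,0)F'(0)$, Lemma 2.4 gives $k\le\ell-1$, and also $k\le\dim X$ in the nice case. Take $\pi_n$ and $z_n$ from Lemma 2.5, and put
$$x_n=a+z_n,\qquad s_n=(\lambda_ng+\mu_nf)'(x_n).$$
Then $u+s_n=L_n'(z_n)$ and
$$(\lambda_ng+\mu_nf)(x_n)-(\mu_nf)(a)=L_n(z_n)-u(z_n).$$
So (2.4) gives (iii).

By Lemma 2.1(b), (iii) implies (ii) with the same multipliers and with $v_n+w_n=s_n$ for large $n$. By Lemma 2.1(c), (ii) implies (i). The polyhedral assertions follow from the last part of Lemma 2.5, because $(\lambda_ng)(a)=L_n(0)$. □

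For example, with $p$ objectives and $m$ scalar inequalities one has $k\le p+m-1$. With $p$ objectives and one matrix-convex polynomial inequality of size $r$ one has $k\le p+r-1$. Neither bound depends on $X$.

Many nonsmooth problems become polynomial when variables are added. We say that $(f,g)$ has a *polynomial lift of degree $d$ over $P'$* if $P'$ is a pointed closed convex cone in a Euclidean space $E'$, and there are a Euclidean space $W$ and a continuous $(P\times P')$-convex polynomial map
$$H=(H_1,H_2):X\times W\to E\times E'$$
of degree at most $d$ with the following properties.

(L1) If $H_2(x,w)\in-P'$, then $H_1(x,w)-(f(x),g(x))\in P$.

(L2) There is a map $\omega:X\to W$, bounded on bounded sets, with $H_2(x,\omega(x))\in-P'$ and $H_1(x,\omega(x))=(f(x),g(x))$ for all $x$.

Suppose, for instance, that $K$ and $T$ are orthants and that each component of $f$ and $g$ is a sum of finite maxima of convex polynomials, Euclidean norms of affine maps, and largest eigenvalues of affine symmetric matrix maps. One epigraph variable for each summand gives a lift over a symmetric cone.

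**Theorem 3.2.** *Let $(f,g)$ have a polynomial lift of degree $d$ over $P'$, and let $K\times T\times P'$ have order $d$. Let $\theta\in K^{+i}$ and $a\in S$. Then $a$ is efficient if and only if there are $u\in\partial(\theta f)(a)$ and a sequence $(\mu_n,\lambda_n)\in K^+\times T^+$ of the form (1.1), with $k\le\ell+\ell(P')$, such that $\alpha_n(M)=O(1/n)$ for every finite-dimensional $M$.*

*Proof.* Sufficiency is Lemma 2.1(c). Let $a$ be efficient and take $u$ from Lemma 2.1(d). On $X\times W$ put
$$\widehat F(x,w)=H(a+x,\omega(a)+w)-\big((f(a),0),0\big),\qquad\widehat u(x,w)=u(x).$$
By (L2), $\widehat F(0,0)\in-(P\times P')$. By (L1), $\widehat F(x,w)\in-(P\times P')$ implies $x\in\Omega$. So $(\widehat F,P\times P',\widehat u)$ is a polynomial system.

Lemmas 2.4 and 2.5 give multipliers $(\pi_n,\pi_n')$ of the form (1.1) with $k\le\ell+\ell(P')$. By (2.4) and convexity, on each bounded subset of $M\times W$ the corresponding function $\widehat L_n$ is at least $-C/n$ for some $C$. Since $\pi_n'H_2(x,\omega(x))\le0$ for all $x$, we obtain
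$$u(x)+\pi_nF(x)\ge\widehat L_n\big(x,\omega(a+x)-\omega(a)\big)\ge-C/n\qquad(x\in M\cap B).$$
Lemma 2.1(a) finishes the proof. □

In a reflexive space the same fixed directions give convergence in the norm of $X^*$, provided the scalar weights may depend on the problem. No order condition on the cones is needed for this.

**Theorem 3.3.** *Let $X$ be reflexive and let $f$ and $g$ be polynomial maps. Let $\theta\in K^{+i}$, $a\in S$ and $u=(\theta f)'(a)$. Then $a$ is efficient if and only if there are $k\le\ell-1$, vectors $\xi_1,\dots,\xi_{k+1},e\in E^*$ and numbers $t_{n,j}>0$ such that*
$$(\mu_n,\lambda_n)=\sum_{j=1}^kt_{n,j}\xi_j+\xi_{k+1}+\frac1ne\in K^+\times T^+,\qquad\alpha_n(X)\to0,\qquad\beta_n(X)\to0.$$

*Proof.* Sufficiency follows from Lemma 2.1(c). Let $a$ be efficient, take the $\xi_j$ from Lemma 2.4, and put
$$G=\{(u(x),F(x)+y):x\in B,\ y\in P\}\subset\mathbb R\times E.$$
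This set is closed. Indeed, suppose that $(u(x_i),F(x_i)+y_i)\to(\tau,z)$. We may assume that $x_i\to x\in B$ weakly. Then $\tau=u(x)$, and weak lower semicontinuity gives $\eta F(x)\le\eta(z)$ for all $\eta\in P^+$. Hence $z-F(x)\in P$.

Since $F(0)\in-P$, the set $G$ contains $\{0\}\times P$. Let $G_0$ be the intersection of $G$ with a closed ball containing the bounded sets $(u,F)(B)$ and $\{0\}\times(P\cap B)$. Define
$$\phi_j(\tau,z)=\xi_j(z)\quad(j\le k),\qquad\phi_{k+1}(\tau,z)=\tau+\xi_{k+1}(z),\qquad G_j=G_{j-1}\cap\ker\phi_j.$$
By (R1) and induction, a point $(u(x),F(x)+y)$ of $G_j$, $j\le k$, has $x\in\Lambda_j$ and $y\in Q_j$. Hence $\phi_j\ge0$ on $G_{j-1}$ for $1\le j\le k+1$.

If a continuous function $\psi$ is positive on $G_j$, compactness shows that $\psi+t\phi_j$ is positive on $G_{j-1}$ for large $t$. Starting from $\phi_{k+1}+1/n$ on $G_k$, we obtain $t_{n,j}>0$ with
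$$\sum_{j=1}^kt_{n,j}\phi_j+\phi_{k+1}>-1/n\quad\text{on }G_0.$$
Choose $e$ with $e(y)\ge\|y\|$ on $P$. Then $\pi_n=(\mu_n,\lambda_n)\in P^+$, and $L_n=u+\pi_nF$ satisfies $L_n\ge-C/n$ on $B$ and $L_n(0)\le0$.

For $n>C$, Ekeland's variational principle ([6]) on $B$ gives $z_n$ with $L_n(z_n)\le0$, $\|z_n\|\le\sqrt{C/n}$ and $\|L_n'(z_n)\|\le\sqrt{C/n}$. With $x_n=a+z_n$ we get $\beta_n(X)\to0$. Lemma 2.1(b) then gives $\alpha_n(X)\to0$. □

Next we prove a lower bound that holds for every pair of cones under our standing assumptions. It places the scalar chain of [2, Example 3.1] along a chain of faces.

**Theorem 3.4.** *Let $d$ be even, and suppose that $k=\min\{\dim X,\ell-1\}\ge1$. There are a problem* (ACVP) *with polynomial data of degree at most $d$, an efficient solution $a$ and a $k$-dimensional subspace $M$ with the following properties, for every $\theta\in K^{+i}$ and every sequence $\pi_n\in K^+\times T^+$.*

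(a) *If $\alpha_n(M)=O(1/n)$ or $\beta_n(M)=O(1/n)$, then $\|\pi_n\|\ge c\,n^{d^k-1}$ for some $c>0$ and all large $n$.*

(b) *If $\alpha_n(M)\to0$ or $\beta_n(M)\to0$, then $(\pi_n)$ does not stay within bounded distance of any subspace of dimension less than $k$.*

*Proof.* Since $\ell=\ell(K)+\ell(T)$ and $K\neq\{0\}$, there are faces $Q_0\supsetneq\dots\supsetneq Q_{k+1}=\{0\}$ of $P$ with $Q_k\subset K\times\{0\}$. Choose $y_j\in Q_{j-1}\setminus Q_j$ for $1\le j\le k+1$. Choose $b_1,\dots,b_k\in X$ with biorthogonal functionals $p_1,\dots,p_k\in X^*$, and let $M$ be the span of the $b_j$. Put $a=0$ and
$$(f(x),g(x))=F(x)=\sum_{j=1}^k\big(p_j(x)^dy_j-p_j(x)y_{j+1}\big).$$
This map is $P$-convex.

Suppose that $F(x)\in-P$ and $p_i(x)=0$ for all $i<j$. Then $-F(x)+p_j(x)^dy_j$ lies in $P\cap\operatorname{span}Q_j=Q_j$. As $Q_j$ is a face, $p_j(x)^dy_j\in Q_j$, so $p_j(x)=0$. By induction $F=0$ on $\Omega$. Thus $0$ is efficient.

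By Lemma 2.1(b) it suffices to treat $\alpha_n(M)$. Put $\tau_j=(\theta,0)(y_{j+1})\ge0$. Then $u=-\sum_j\tau_jp_j$ and $\tau_k>0$.

(a) Let $x(s)=\sum_js^{d^{k-j}}b_j$, which lies in $B$ for small $s>0$. Then $F(x(s))=s^{d^k}y_1-sy_{k+1}$ and $u(x(s))\le-\tau_ks$. If $\alpha_n(M)\le C/n$, Lemma 2.1(a) gives
$$\tau_ks\le C/n+\|\pi_n\|\,\|y_1\|\,s^{d^k}.$$
Taking $s=2C/(\tau_kn)$ proves (a).

(b) Put $m_{n,j}=\pi_n(y_j)\ge0$. Lemma 2.1(a) at $x=sb_j$ gives, for small $s>0$,
$$s^dm_{n,j}\ge s(m_{n,j+1}+\tau_j)-\alpha_n(M).$$
Let $n\to\infty$ and then $s\to0$. For $j=k$ we get $m_{n,k}\to\infty$. Descending in $j$, we get $m_{n,j}/m_{n,j+1}\to\infty$ for $j<k$. So no nontrivial linear combination of the sequences $m_{n,1},\dots,m_{n,k}$ is bounded.

A subspace of $E^*$ of dimension less than $k$ annihilates a nontrivial combination of $y_1,\dots,y_k$. If $\pi_n$ stayed within bounded distance of this subspace, the corresponding combination of the $m_{n,j}$ would be bounded. This proves (b). □

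Thus, for even $d$ and nice cones of order $d$ with $k=\min\{\dim X,\ell-1\}\ge1$, the worst-case size of the multipliers needed for errors $O(1/n)$ has exact order $n^{d^k-1}$. The number of unbounded terms in (1.1) cannot be reduced either.

## 4. Generalization of Isermann's result

By Isermann's theorem ([8]), an efficient solution of a linear vector problem minimizes a weighted sum with positive weights. Theorem 3.1 gives a counterpart for polynomial data, with explicit weights and a vanishing error.

**Proposition 4.1.** *Under the hypotheses of Theorem 3.1, let $X$ be finite-dimensional. Suppose that $S$ is bounded or that $K$ and $T$ are polyhedral. Then $a\in S$ is efficient if and only if there is a sequence $\mu_n\in K^+$, given by the first component of (1.1) with $k\le\ell-1$, such that the weights $\theta_n=\theta+\mu_n\in K^{+i}$ satisfy*
$$(\theta_nf)(a)-\inf_S\theta_nf=O(1/n). \tag{4.1}$$
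*If the cones are polyhedral, $f$ and $g$ are affine and $a$ is efficient, the left side can be made zero for all large $n$.*

*Proof.* Let $a$ be efficient and apply Theorem 3.1(ii) with $M=X$. For $a+x\in S$,
$$\theta_n\big(f(a+x)-f(a)\big)\ge u(x)+\pi_nF(x).$$
By (2.1) the right side is at least $(u+v_n+w_n)(x)-C/n$. The first term is $O(1/n)$ uniformly when $S$ is bounded, and it is zero for large $n$ when the cones are polyhedral. This proves (4.1).

For affine data, $v_n$ and $w_n$ are the linear parts of $\lambda_ng$ and $\mu_nf$. In the polyhedral case we then have, for large $n$,
$$u(x)+\pi_nF(x)=(u+v_n+w_n)(x)+(\lambda_ng)(a)=0.$$

Conversely, assume (4.1), and let $x\in S$ satisfy $f(a)-f(x)\in K$. Then
$$0\le\theta\big(f(a)-f(x)\big)\le\theta_n\big(f(a)-f(x)\big)\le C/n$$
for all large $n$. Hence $f(x)=f(a)$. □

The last assertion of the proposition is Isermann's theorem.

## 5. Examples

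In [10, Example 5.1] the objective is $f(x)=(x,x^2)$, and the condition at nearby points is verified with $\mu_n=(0,n/2)$, $\lambda_n=0$ and $x_n=-1/n$. This is (1.1) with $d=2$, $k=1$ and $e=0$. Our first example shows that the term $e/n$ can be necessary when a cone is not polyhedral.

**Example 5.1.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$ and $\theta=1$, and let $T$ be the $2\times2$ positive semidefinite cone. Put
$$f(x)=x,\qquad g(x)=-\begin{pmatrix}1&x\\x&0\end{pmatrix}.$$
Then $S=\{0\}$. Take $a=x_n=0$ and
$$\mu_n=0,\qquad\lambda_n=\begin{pmatrix}1/n&1/2\\1/2&n\end{pmatrix}.$$
We have $(\lambda_ng)(x)=-1/n-x$, so $\alpha_n(X)=\beta_n(X)=1/n$.

Suppose that a sequence (1.1) with $e=0$ had $\alpha_n(X)\to0$. The upper left entry of $\lambda_n$ would be a polynomial in $n$ tending to $0$, and so it would vanish. Positive semidefiniteness would then give $\lambda_ng\equiv0$. Hence $u+v_n+w_n=1+\mu_n\ge1$, a contradiction.

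The second example shows that none of the three restrictions in Theorem 3.1, on the data, on the order of the cones and on $M$, can simply be omitted.

**Example 5.2.** Let $h$ be the convex $C^\infty$ function on $\mathbb R$ with $h(0)=h'(0)=0$ and $h''(x)=e^{-1/x^2}$ for $x\ne0$. It is even, positive away from $0$, and flat at $0$. In each problem below $a=0$ is efficient. Suppose that $\alpha_n(X)\le\varepsilon$, where $0<\varepsilon\le\frac14$.

(1) *Smooth data.* Let $X=\mathbb R$, $K=\mathbb R^2_+$, $\theta=(1,1)$ and $f(x)=(x,h(x))$, with no constraint. Lemma 2.1(a) at $x=-2\varepsilon$ gives
$$\|\pi_n\|\ge\varepsilon/h(2\varepsilon). \tag{5.1}$$

(2) *Affine data and a general cone.* Let $X=\mathbb R$, $K=\mathbb R_+$, $\theta=1$, $f(x)=x$ and $g(x)=-(1,x,0)$. Let $T$ be the cone generated by the compact convex set
$$\{(1,s,t):|s|\le1,\ h(s)\le t\le h(1)\}.$$
Then $S=\{0\}$. For $|x|\le1$ we have $(1,x,h(x))\in T$, so $(\lambda_ng)(x)\le\|\lambda_n\|h(x)$. Lemma 2.1(a) at $x=-2\varepsilon$ again gives (5.1).

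(3) *Quadratic data with $M=X=\ell_2$.* Let $K=\mathbb R^2_+$ and $\theta=(1,1)$, with no constraint. Writing $x(i)$ for the coordinates of $x$, put
$$f(x)=\Big(\sum_{i\ge1}2^{-i}x(i),\ \sum_{i\ge1}2^{-i^2}x(i)^2\Big).$$
Choose $i$ with $2\varepsilon\le2^{-i}<4\varepsilon$. Lemma 2.1(a) at the negative of the $i$-th unit vector gives $\|\pi_n\|\ge\varepsilon\,2^{i^2}$.

In all three problems, the requirement $\alpha_n(X)=O(1/n)$ forces $\|\pi_n\|$ to grow faster than every power of $n$.
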